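# Nonparametric Identifiability of Causal Representations without Invertible Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonparametric theory of interventional causal representation learning assumes that every observation determines the whole latent state. We remove this assumption. Our observations come from an unknown stochastic channel that may add noise, hide most variables, and discard samples in a state-dependent way. We require that small sets of variables can be localised by some observations, however rare, and the learner is not told which. Three suitably diverse perfect interventions on an unknown scalar variable then identify that variable. Two such triples and the observational distribution generically decide whether one variable is a *direct* cause of the other, even if the system has unknown size and no other variable is intervened on. For in-degree $\Delta$, it suffices that any $\Delta+2$ variables can be localised together. With a triple on every node and $2\Delta+1$ in place of $\Delta+2$, the whole graph and all causal risk ratios are identified without genericity or faithfulness. The numbers $3$, $\Delta+2$ and $2\Delta+1$ cannot be lowered. We also recover which environments share a target, bound the error of the representation at each observation, and give a finite-sample guarantee under approximate localisation.

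## 1 Introduction

Causal representation learning (CRL) tries to recover causal variables and their graph from indirect measurements [1]. A central question is what can be recovered from experiments with unknown targets when neither the mechanisms nor the measurement process have a known form.

**Identifiability.** Von Kügelgen et al. [2] showed that a pair of perfect interventions on each node suffices if the observation is a diffeomorphic image of the latent state. The density ratio within a pair depends only on its target, and invertible mixing preserves density ratios. Their discussion points out a tension. A model that contains all common causes may have to be very large, and then no single observation is likely to reveal all of it. They leave systems of unknown size and non-invertible mixing open. The issue is also practical: on a real optical system, Gamella et al. [3] attribute the failure of an interventional CRL method to noise in the mixing.

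**What does a third intervention add?** Under a lossy channel, a density ratio is only a posterior average. An intermediate value may indicate an intermediate state or an uninformative observation. Suppose, however, that three interventions on $V_i$ have densities proportional to $h(t)\exp(kt)$ for $k=1,2,3$. For every channel,

$$
\frac{p^1_X(x)\,p^3_X(x)}{p^2_X(x)^2}\;\propto\;1+\frac{\operatorname{Var}[\exp V_i\mid x]}{\mathbb E[\exp V_i\mid x]^2},
$$

with moments taken in the first environment. The left side is observable. If some observations localise $V_i$, they are the ones at which it approaches its infimum. Thus the data reveal *which observations show which variables*, and the graph can be read from those observations.

**Problem Setting.** The mechanisms and the channel are nonparametric (§2.1). The number of variables, the intervention targets, the noise law, the occlusion pattern and the selection rule are all unknown. We seek the targeted variables and the direct edges among them (§2.2, §2.3).

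**Contributions.** We identify the targeted variables (Thm. 3.2) and, generically, the direct edges among them (Thm. 3.3). When all nodes are targeted, we identify the graph for all mechanisms (Thm. 3.4). Under stronger visibility we also handle ungrouped environments (Thm. 3.5) and unbounded variables (Thm. 3.6). Matching impossibility results are in Thm. 3.7. We then determine which causal quantities are identified (§4) and prove stability under sampling error and limited resolution (§5).

**Related Work.** The closest results are [2] and that of Varıcı et al. [4], who remove the known pairing and faithfulness. Both need diffeomorphic mixing. So do recent results for general environments [5] and for logarithmically many environments with same-unit pairs [6]. Noise has been treated when it is additive with known law [7], when counts are observed over a linear latent model [8], and when measurements are conditionally independent [9, 10]. Partial observability has been treated for fixed views [11], and for varying masks under linear mixing or under piecewise linear mixing with Gaussian latents [12]. Visibility patterns have also been proposed as a source of identifiability [13], whereas here they are a nuisance. Interventions under selection are studied in [14] for observed variables. To our knowledge, no earlier result identifies nonparametric latent models from finitely many interventions through a channel of unknown form.

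Several of our tools are borrowed. The cancellation between interventions on one node is from [2]. The convex geometry of likelihood ratios goes back to Blackwell [15], and our diversity condition is of the kind studied for Chebyshev systems [16]. Our resolution condition is a local, continuous analogue of anchors in topic models [17, 18] and of identification at infinity [19]. Section 4 uses the invariance of odds ratios under selection [20] and a completeness argument as in [21].

## 2 Causal Representation Learning through an Unknown Channel

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathrm{fa}(i)=\mathrm{pa}(i)\cup\{i\}$. The Euclidean norm is $|\cdot|$. A competing model has variables $Z$ and densities $q$, and its other objects carry a prime.

### 2.1 Data Generating Process

**Definition 2.1 (Latent causal model).** Each $V_i$, $i\in[n]$, takes values in a compact metric space $\mathcal V_i$ with at least two points and a finite reference measure $dv_i$ of full support. The joint density on $\mathcal V=\prod_i\mathcal V_i$ is
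$$p(v)=\prod_i p_i(v_i\mid v_{\mathrm{pa}(i)})$$
for a DAG $G$. Each mechanism $p_i$ is positive, is continuous, and depends on each of its parents.

Variables may thus be discrete, scalar or vector-valued. Thm. 3.6 treats $\mathcal V_i=\mathbb R$.

**Definition 2.2 (Channel).** A channel is a kernel $K(A\mid v)$ into a measurable space $\mathcal X$, with $K(\mathcal X\mid v)\le1$ and not almost everywhere zero. The missing mass is the probability that a sample is discarded. The observed law is
$$P_X(A)=c\int K(A\mid v)\,p(v)\,dv,$$
where the normaliser $c$ is unknown.

An *event* is a measurable $A\subseteq\mathcal X$ with $P_X(A)>0$. Its posterior is $\Pi_A(dv)\propto K(A\mid v)p(v)\,dv$.

**Definition 2.3 (Resolution).** Events $A_1,A_2,\dots$ *resolve $V_S$ at $v_S$* if $\Pi_{A_m}(V_S\in U)\to1$ for every neighbourhood $U$ of $v_S$. A set $S\subseteq[n]$ is *resolved* if such a sequence exists for every $v_S$. A model is *$k$-resolving* if all sets of size at most $k$ are resolved.

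The events may have vanishing probability, and no observation needs to determine any variable exactly. The following examples allow any fixed noise level (proof in Appx. A).

**Proposition 2.4 (Resolving channels).** Let $S$ be a random $k$-subset of $[n]$ that takes each value with a positive probability depending on $V$. Let a sample be kept with a positive probability depending on $(V,S)$. Put $W=(S,V_S)$, and let $f$ be a continuous injection of such pairs into $\mathbb R^d$. The model is $k$-resolving in each of these cases:

1. $X=f(W)$.
2. $X$ is $f(W)$ plus isotropic Gaussian noise, and $|f|$ is constant.
3. $X$ has independent Poisson coordinates with positive rates $f_l(W)$ of constant sum.

Further, let $\mathcal V=[0,1]^n$ and let $f:\mathcal V\to\mathbb R^d$ be any Lipschitz injection. Add independent noise whose density is bounded outside every neighbourhood of $0$ and is at least a constant times $|x|^{-n}$ near $0$. The resulting model is $n$-resolving. This covers symmetric multivariate Laplace noise when $d\ge n+2$.

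Invertible mixing is case 1 with $k=n$. The learner does not know which case holds, if any.

### 2.2 Learning Target

**Definition 2.5 (Equivalence).** Consider two models with the same observed law, and sets of nodes $I$ and $I'$. A *matching* is a bijection $\pi:I\to I'$ with homeomorphisms $\phi_i:\mathcal V_i\to\mathcal Z_{\pi(i)}$ such that a sequence of events resolves $V_i$ at $t$ exactly when it resolves $Z_{\pi(i)}$ at $\phi_i(t)$. The models are *equivalent* on $I,I'$ if $\pi$ is also an isomorphism of the induced subgraphs $G[I]$ and $G'[I']$.

This is the counterpart, for stochastic channels, of the relation $\sim_{\mathrm{CRL}}$ in [2].

### 2.3 Multi-Environment Data

**Assumption 2.6 (Shared channel and grouped interventions).** There is a known observational environment $0$, with $p^0=p$. The finitely many other environments are divided into known *groups*. All environments $e$ in a group $T$ replace the mechanism of the same unknown node $i$ by a positive continuous density $\tilde p_e(v_i)$. Writing $p^e$ for the resulting joint density, we observe
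$$P^e_X(A)=c_e\int K(A\mid v)\,p^e(v)\,dv,$$
with unknown $c_e$.

A group could be a dose series of one treatment. Several groups may share a target, and some nodes may have none. We write $I$ for the set of targets. The ratios $p^e/p^0$ are bounded above and away from zero. Hence all environments, and all their mixtures, have the same events and the same resolving sequences.

## 3 Identifiability Theory

Relabelling and element-wise reparametrisation can be absorbed into the channel. Unknown selection creates one further ambiguity.

**Proposition 3.1 (Reweighting is irresolvable).** Let $w_i>0$ be continuous with $\int w_i(t)p_i(t\mid u)\,dt=1$ for all $u$. Then some model with mechanisms $w_ip_i$ has the same observed laws and the same posteriors. In particular, the distributions of root nodes are not identifiable.

*Proof.* Take $\tilde q_e\propto w_i\tilde p_e$ when $e$ targets $i$, and $K'=\delta K/\prod_iw_i$ for small $\delta>0$. Then $K'q^e$ is a constant multiple of $Kp^e$ for every $e$. ∎

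Our diversity condition involves only the interventions.

**(A1) Convex position.** For every group $T$ with target $i$ and every $t\in\mathcal V_i$, some linear combination of $(\tilde p_e)_{e\in T}$ is zero at $t$ and positive elsewhere.

On an interval, three interventions satisfy (A1) if $\tilde p_2/\tilde p_1$ is strictly monotone and $\tilde p_3/\tilde p_1$ is a strictly convex function of it. This is a second-order version of the monotone ratio condition of [2].

For example, let $\tilde p_e\propto h\exp(\theta_e\tau)$ with $\tau$ injective and $\theta_1<\theta_2<\theta_3$. Write $\theta_2=a\theta_1+(1-a)\theta_3$. The required combination, evaluated at $s$, is
$$
h(s)\big[a\exp(\theta_1x)+(1-a)\exp(\theta_3x)-\exp(\theta_2x)\big],\qquad x=\tau(s)-\tau(t). \tag{3.1}
$$

For a group $T$ and an event $A$, define the **observable** statistics
$$
s_T(A)=\sum_{e\in T}P^e_X(A),\qquad y_T(A)=\frac{(P^e_X(A))_{e\in T}}{s_T(A)},\qquad b_T(A)=\frac{P^0_X(A)}{s_T(A)}.
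$$
If $T$ targets $i$, their latent counterparts are
$$
\sigma_T(t)=\sum_{e\in T}c_e\tilde p_e(t),\qquad g_T(t)=\frac{(c_e\tilde p_e(t))_{e\in T}}{\sigma_T(t)},\qquad \kappa_T(v)=\frac{c_0\,p_i(v_i\mid v_{\mathrm{pa}(i)})}{\sigma_T(v_i)}.
$$
Put $\Gamma_T=g_T(\mathcal V_i)$. Let $\Pi^T_A(dv)=K(A\mid v)\sum_{e\in T}c_ep^e(v)\,dv/s_T(A)$ be the posterior in the pooled data of $T$. The other mechanisms cancel, so $g_T=(c_ep^e)_{e\in T}/\sum_{e\in T}c_ep^e$ and $\kappa_T=c_0p^0/\sum_{e\in T}c_ep^e$. Therefore
$$
y_T(A)=\int g_T(v_i)\,\Pi^T_A(dv),\qquad b_T(A)=\int\kappa_T(v)\,\Pi^T_A(dv). \tag{3.2}
$$
We also write $y_T(x)=(dP^e_X/ds_T)_{e\in T}(x)$.

In Thms. 3.2–3.6, two models produce the same observed laws, and each satisfies the stated hypotheses. Their sizes, state spaces, graphs and channels may differ.

**Theorem 3.2 (Identifiability of the targeted variables).** Assume (A1), and that every set of at most two targets is resolved.

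1. There is a matching of $I$ with $I'$ that sends the target of each group to its target in the other model.
2. For a group $T$ with target $i$, the encoder $y_T(X)$ is the conditional mean of $g_T(V_i)$ in the first model, and of $g_T(\phi_i^{-1}(Z_{\pi(i)}))$ in the second. Both means refer to the pooled data of $T$.
3. If $V_i=h(X)$ almost surely on some event, then $Z_{\pi(i)}=\phi_i(h(X))$ almost surely on that event.

*Proof sketch (full proof in Appx. B.1).* By (3.2) and (A1), $\Gamma_T$ is the set of extreme points of the closed convex hull of all $y_T(A)$. Events resolve $V_i$ exactly when $y_T$ approaches one of these points. ∎

From now on we relabel so that $\pi$ is the identity. We fix one group $T_i$ per target and write $y_i,b_i,\sigma_i,g_i,\kappa_i,\Gamma_i$ for its objects. For distinct $i,j\in I$, define on $\Gamma_i\times\Gamma_j$
$$B_{ij}(w,\bar w)=\max\{\kappa_i(v):\ g_i(v_i)=w,\ g_j(v_j)=\bar w\}.$$

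**Theorem 3.3 (Direct causes from two groups of interventions).** Assume (A1), and that $\mathrm{fa}(i)\cup\{j\}$ is resolved for all $i,j\in I$. The latter holds in every $(\Delta+2)$-resolving model of in-degree at most $\Delta$. Assume also:

**(A2) Genericity.** For each edge $j\to i$ within $I$, there is a $t$ such that $u\mapsto\max\{p_i(t\mid v_{\mathrm{pa}(i)}):v_j=u\}$ is not constant.

Then the two models are equivalent on their targets. Explicitly,
$$
B_{ij}(w,\bar w)=\sup\Big\{\limsup_m b_i(A_m):\ y_i(A_m)\to w,\ y_j(A_m)\to\bar w\Big\}, \tag{3.3}
$$
and $j\to i$ is an edge if and only if this function depends on $\bar w$.

*Proof sketch (full proof in Appx. B.2).* The constraints fix $V_i$ and $V_j$. The supremum then favours events on which the other parents take their maximising values. This controls for those parents without identifying them. ∎

For scalar variables, (3.3) uses seven environments, whatever the size of the system. Confounders and mediators need no interventions of their own.

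**On the Genericity Condition (A2).** The condition is automatic if $j$ is the only parent of $i$. It also holds if $p_i(t\mid\cdot)$ is strictly increasing, or strictly decreasing, in $v_j$ for some $t$. For each graph, it holds on an open dense set of mechanisms in the supremum norm (Appx. B.2). It can be dropped when all nodes are targeted and larger sets are resolved.

**Theorem 3.4 (Identifiability for all mechanisms).** Assume (A1) and that every node is targeted. Let each model have in-degree at most $\Delta$ and be $(2\Delta+1)$-resolving, for some $\Delta\ge1$ that may differ between the models. Then $n=n'$, the models are equivalent on all nodes, and
$$\kappa_i=\kappa_i'\circ\phi\quad\text{for all }i,\qquad\text{where }\phi=(\phi_1,\dots,\phi_n). \tag{3.4}$$

*Proof sketch (full proof in Appx. B.3).* Resolve the union of the two candidate families of $i$, and compute the limit of $b_i$ in both models. ∎

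Known groups play the role of the known pairs in [2]. They can be recovered at a resolution that is still independent of $n$.

**Theorem 3.5 (Unknown groups).** Let the state spaces be compact intervals. Let each node be targeted by exactly three environments, which satisfy (A1) and have $p^e\ne p^0$. Suppose that, for a common $\Delta\ge1$, both models have in-degree at most $\Delta$ and are $9(\Delta+1)^2$-resolving. Then, even if the groups are not given, both models divide the environments into the same triples. Hence Thm. 3.4 applies.

*Proof sketch (full proof in Appx. B.4).* The likelihood ratios of a true triple trace a curve that contains no line segment. Those of a false triple do trace a segment. ∎

**Theorem 3.6 (Unbounded variables).** Let $\mathcal V_i=\mathbb R$, with positive continuous densities and exactly one group per node. Assume that:

- each group is a triple $\tilde p_e\propto h\exp(\theta_e\tau)$, with distinct $\theta_e$ and with $\tau$ continuous and strictly monotone;
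- $\sup_t p_i(t\mid u)/\sigma_i(t)$ is bounded on bounded sets of parent values $u$;
- for each $v\in\mathbb R^n$, one sequence of events resolves $V$ at $v$ in all environments.

Then there are homeomorphisms $\phi_i$ with $g_i=g_i'\circ\phi_i$ for which (3.4) holds, and $G=G'$.

The proof is in Appx. B.5. Here $h,\tau,\theta_e$ are unknown. The first two conditions cover Gaussian additive noise models with continuous regression functions, under Gaussian interventions with three distinct means and a common variance larger than the noise variance.

**Theorem 3.7 (Optimality).** The following hold for variables in $[0,1]$, with every node targeted and no selection.

1. For each $\Delta\ge1$, there are two $(\Delta+1)$-resolving models of in-degree $\Delta$ that satisfy (A1) and (A2), have the same observed laws, and give the same variable disjoint sets of parents.
2. Without (A2), the same holds for $2\Delta$-resolving models.
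3. Take any two distinct positive continuous densities as the only interventions on $V_2$, and any interventions on $V_1$. There are two $2$-resolving bivariate models with the same observed laws, one with the edge $V_1\to V_2$ and one with no edge.
4. Take any observed laws with bounded likelihood ratios, indexed by $0$ and $n$ triples. Every DAG on $[n]$ reproduces them through a model that satisfies (A1) and (A2).

The proof is in Appx. C. By parts 1 and 2, both thresholds are exact. By part 3, the pairs that suffice under invertible mixing [2, 4] fail here. By part 4, the data say nothing about the graph if the channel is unrestricted.

## 4 Interpreting Causal Representations

The next result describes what the recovered model says about effect sizes. Call $p_i$ *complete* if the functions $p_i(\cdot\mid u)$ span a dense subspace of $C(\mathcal V_i)$.

**Theorem 4.1 (Risk ratios and mechanisms).** In the setting of Thm. 3.4, all risk ratios $p_i(t\mid u)/p_i(t\mid u^*)$ agree between the two models after reparametrisation by $\phi$. If $p_i$ is complete, then the conditional distribution of node $i$ and its intervention distributions agree as well.

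The proof is in Appx. D.1. An example of a complete mechanism is $p_i(t\mid u)\propto h(t)\exp(\theta(u)t)$ on an interval, with $\theta$ continuous and taking infinitely many values.

The causal influence of Janzing et al. [22], studied in [2], is an expected log-ratio of $p_i$ to an average of $p_i$ over $v_j$. It is therefore at most the largest log risk ratio obtained by changing $v_j$ alone, which is identified. If all non-root mechanisms are complete, the influence itself is identified for each specified distribution of the roots.

The representation also comes with error bars. Call $\Gamma_i$ *$\alpha$-curved* if each $w\in\Gamma_i$ has a linear functional $\ell_w$ of norm at most one with $\ell_w(w)=0$ and $\ell_w(x)\ge\alpha|x-w|^2$ on $\Gamma_i$. This is a property of an identified set.

**Proposition 4.2 (Error at each observation).** If $\Gamma_i$ is $\alpha$-curved, then in the pooled data of $T_i$,
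$$\mathbb E\big[\,|g_i(V_i)-y_i(X)|^2\mid X\big]\le\operatorname{dist}(y_i(X),\Gamma_i)/\alpha.$$

*Proof.* Let $w\in\Gamma_i$ be nearest to $y=y_i(X)$. Since $y$ is the conditional mean, the left side is at most $\mathbb E[|g_i(V_i)-w|^2\mid X]\le\ell_w(y)/\alpha\le|y-w|/\alpha$. ∎

## 5 Learning Objectives

The encoder $y_i(x)$ is the output of the Bayes classifier for the environments in $T_i$, under equal class weights. It can thus be targeted by cross-entropy without a decoder. For edges, we analyse an objective that matches probabilities on a class $\mathcal A$ of measurable sets. Exact resolution is no longer assumed.

Fix groups $T_i,T_j$ with distinct targets, and put $\mathcal E=\{0\}\cup T_i\cup T_j$. Define the edge strength
$$\beta=\max_{w,\bar w,\bar w^*}|B_{ij}(w,\bar w)-B_{ij}(w,\bar w^*)|.$$
It is zero for a missing edge and positive for an edge satisfying (A2). Call a model satisfying (A1) *regular*, with constants $(\alpha,L,\Lambda,\varepsilon,\lambda)$, if:

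- **(R1)** The functions $c_ep^e$, $e\in\mathcal E$, are within a factor $\Lambda$ of one another.
- **(R2)** $\Gamma_i$ and $\Gamma_j$ are $\alpha$-curved, and $B_{ij}$ is $L$-Lipschitz in each argument.
- **(R3)** For each $v$, some $A\in\mathcal A$ with $P^0_X(A)\ge\lambda$ has posterior means $y_i(A),y_j(A),b_i(A)$ within $\varepsilon$ of $g_i(v_i),g_j(v_j),\kappa_i(v)$, respectively.

Condition (R3) asks that $\mathrm{fa}(i)\cup\{j\}$ be resolved to accuracy $\varepsilon$ by events of probability at least $\lambda$.

**Theorem 5.1 (Stability).** Suppose the observed laws of two regular models differ by at most $\delta$ on every $A\in\mathcal A$, in every environment of $\mathcal E$. Then
$$|\beta-\beta'|\le C\sqrt{\varepsilon+\delta/\lambda},$$
where $C$ depends only on $\alpha,L,\Lambda$.

The proof is in Appx. D.2. Now let $\mathcal A$ be countable with VC dimension $D$, and draw $N$ samples per environment. With probability at least $1-\gamma$, all empirical probabilities on $\mathcal A$ are within $\delta_N=C_0\sqrt{(D+\log(|\mathcal E|/\gamma))/N}$ of the truth, where $C_0$ is universal [23]. If the truth is regular, every regular model that fits the data to within $\delta_N$ then satisfies Thm. 5.1 with $\delta=2\delta_N$.

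An edge of strength $\beta_0$ is therefore distinguished from no edge once $\varepsilon$ is a small multiple of $\beta_0^2$ and $N$ is a large multiple of $(D+\log(|\mathcal E|/\gamma))/(\lambda^2\beta_0^4)$.

## 6 Conclusions and Discussion

The number of variables that must be visible together is set by the in-degree of the graph and does not grow with the size of the system. A model can therefore be large enough to be causally sufficient while each observation shows only a small part of it.

**On Hidden Variables.** Thm. 3.3 allows confounders that are never intervened on, but they must be resolved together with their targeted children. It does not cover confounders that no observation reveals.

**Practicality.** The resolving events for Gaussian or Poisson noise can lie far in the tails. Thm. 5.1 accounts for this through $\lambda$, which may be very small. That theorem is a statistical guarantee. We give no efficient algorithm for its objective and report no experiments.

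# Appendices

## A Proof of Prop. 2.4

Among kept samples, $W$ has full support on a compact space. Fix a value $w^*$. It suffices to concentrate the posterior of $W$ at $w^*$. In case 1, take the images of shrinking closed neighbourhoods of $w^*$.

In case 2, let $A_m$ be the unit ball around $mf(w^*)$. In case 3, let $A_m=\{\lfloor mf(w^*)\rfloor\}$. In both cases, uniformly in $w$,
$$\Pr(A_m\mid w)=C_m\exp(m\psi(w)+O(1)).$$
In case 2, $\psi(w)$ is a positive multiple of $\langle f(w^*),f(w)\rangle$. In case 3, $\psi(w)=\sum_lf_l(w^*)\log f_l(w)$. By the Cauchy–Schwarz and Gibbs inequalities, respectively, $w^*$ is the unique maximiser of $\psi$.

Outside an open neighbourhood $U$ of $w^*$, we have $\psi\le\psi(w^*)-2a$ for some $a>0$. The set $\{\psi>\psi(w^*)-a\}$ has positive prior mass. So the posterior mass outside $U$ is $O(\exp(-ma))$.

For the last claim, let $A_m$ be the ball of radius $1/m$ around $f(v^*)$, and put $k_m(v)=K(A_m\mid v)/\mathrm{vol}(A_m)$. Outside a neighbourhood $U$ of $v^*$, the $k_m$ are eventually uniformly bounded. For $v\neq v^*$ near $v^*$, the Lipschitz property gives $\liminf_m k_m(v)\ge c|v-v^*|^{-n}$. By Fatou's lemma, $\int_Uk_mp\to\infty$. Hence $\Pi_{A_m}(U)\to1$. ∎

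## B Identifiability Proofs

### B.1 An Auxiliary Lemma and the Proof of Thm. 3.2

**Lemma B.1.** Let $T$ target $i$ and satisfy (A1).

- (a) $g_T$ is a homeomorphism onto $\Gamma_T$, and $\Gamma_T$ is the set of extreme points of $\operatorname{conv}\Gamma_T$.
- (b) Events $A_m$ resolve $V_i$ at $t$ if and only if $y_T(A_m)\to g_T(t)$.
- (c) If $\{i\}$ is resolved, the closed convex hull of all $y_T(A)$ is $\operatorname{conv}\Gamma_T$.

*Proof.* Let $a_e$ be the coefficients given by (A1) at $t$, and put $\ell_t(w)=\sum_ea_ew_e/c_e$. Then $\ell_t\circ g_T=\sum_ea_e\tilde p_e/\sigma_T$ is continuous, zero at $t$, and positive elsewhere.

It follows that $g_T$ is injective, and hence a homeomorphism by compactness. Also $g_T(t)$ is the only minimiser of $\ell_t$ on $\operatorname{conv}\Gamma_T$, so it is extreme. Every extreme point of $\operatorname{conv}\Gamma_T$ lies in $\Gamma_T$. This proves (a).

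The forward direction of (b) follows from (3.2). Conversely, $y_T(A_m)\to g_T(t)$ gives $\int\ell_t\circ g_T\,d\Pi^T_{A_m}\to0$. The integrand is bounded away from zero outside each neighbourhood of $t$, so the posteriors concentrate at $t$.

For (c), the compact set $\operatorname{conv}\Gamma_T$ contains every $y_T(A)$ by (3.2). Every point of $\Gamma_T$ is a limit of such vectors by (b). ∎

*Proof of Thm. 3.2.* By (a) and (c), $\Gamma_T=\Gamma'_T$. Hence $(g'_T)^{-1}\circ g_T$ is a homeomorphism between the state spaces of the two targets of $T$. By (b), it has the property in Defn. 2.5. That property determines the map uniquely, because every value is resolved by some sequence.

Take two groups $T,\bar T$. If their targets differ, that pair of targets is resolved. The closure of $\{(y_T(A),y_{\bar T}(A))\}_A$ then contains $\Gamma_T\times\Gamma_{\bar T}$. If their targets coincide, (b) shows that the closure omits $(g_T(t),g_{\bar T}(s))$ for $s\ne t$. So the observed laws determine which groups share a target. This gives $\pi$ and proves part 1.

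Part 2 follows because (3.2) holds for every event and $g'_T=g_T\circ\phi_i^{-1}$.

In part 3, $y_T(X)=g_T(h(X))$ is an extreme point on the given event. It is also the mean of the conditional law of $g'_T(Z_{\pi(i)})$, which is supported on $\Gamma_T$. That law must be a point mass, which gives the claim. ∎

### B.2 Proof of Thm. 3.3 and Genericity of (A2)

Subsets of resolved sets are resolved, so Thm. 3.2 applies. Write $w=g_i(t)$ and $\bar w=g_j(u)$.

By Lemma B.1(b), each sequence in (3.3) resolves $(V_i,V_j)$ at $(t,u)$. Since $\mathcal V$ is compact, every subsequence of $\Pi^{T_i}_{A_m}$ has a weak limit point, and this limit is supported on $\{v_i=t,\ v_j=u\}$. By (3.2), $\limsup_m b_i(A_m)\le B_{ij}(w,\bar w)$.

Conversely, let $v$ attain the maximum defining $B_{ij}(w,\bar w)$. Choose events that resolve $\mathrm{fa}(i)\cup\{j\}$ at the corresponding coordinates of $v$. They satisfy the constraints of (3.3). As $\kappa_i$ depends only on $v_{\mathrm{fa}(i)}$, we have $b_i(A_m)\to\kappa_i(v)$. This proves (3.3), so $B_{ij}=B'_{ij}$.

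Finally,
$$B_{ij}(g_i(t),g_j(u))=\frac{c_0}{\sigma_i(t)}\max\{p_i(t\mid v_{\mathrm{pa}(i)}):v_j=u\}.$$
This is constant in $u$ if $j\notin\mathrm{pa}(i)$. If $j\in\mathrm{pa}(i)$, it is non-constant in $u$ for some $t$, by (A2). ∎

*Genericity.* For one edge, (A2) is an open condition because maxima are continuous in the supremum norm. For density, fix $t$, a maximiser $u^*$ of $p_i(t\mid\cdot)$, and a value $a\ne u_j^*$ of $V_j$.

Multiply $p_i(\cdot\mid u^*)$ by a positive, continuous, non-constant function that is maximal at $t$, and normalise. The resulting density $r$ has $r(t)>p_i(t\mid u^*)$. Choose a continuous $\chi:\mathcal V_j\to[0,1]$ with $\chi(u^*_j)=1$ and $\chi(a)=0$. For $0<\delta<1$, the mechanism
$$(1-\delta\chi(v_j))\,p_i+\delta\chi(v_j)\,r$$
has, at $t$, a strictly larger maximum over $\{v_j=u_j^*\}$ than over $\{v_j=a\}$. It tends to $p_i$ as $\delta\to0$. Intersecting over the finitely many edges completes the argument. ∎

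### B.3 Proof of Thm. 3.4

Thm. 3.2 matches all nodes. A sequence resolves a set of variables exactly when it resolves each member, so the same sets are resolved in both models.

Let $\Delta$ be the larger of the two bounds. The set $S=\mathrm{fa}(i)\cup\mathrm{fa}'(i)$ has at most $2\Delta+1$ elements and is therefore resolved. Given $v$, take events that resolve $V_S$ at $v_S$. They also resolve $Z_S$ at $\phi(v)_S$. By (3.2),
$$\kappa_i(v)=\lim_mb_i(A_m)=\kappa'_i(\phi(v)).$$
For $j\ne i$, the function $\kappa_i$ depends on $v_j$ exactly when $j\in\mathrm{pa}(i)$, and likewise for $\kappa'_i$. Since $\phi$ is an element-wise bijection, $G=G'$. ∎

### B.4 Proof of Thm. 3.5

*Step 1: local convex hulls are observable.* For $e\ne0$, put $R_e=c_ep^e/(c_0p^0)$. This function depends only on the family of the target of $e$, and
$$P^e_X(A)/P^0_X(A)=\int R_e\,d\Pi_A.$$
Let $F$ be a set of at most $9(\Delta+1)$ interventional environments. Then $R_F=(R_e)_{e\in F}$ depends on at most $9(\Delta+1)^2$ variables, which form a resolved set. As in Lemma B.1(c), the closed convex hull of the observable ratio vectors is
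$$C_F=\operatorname{conv}R_F(\mathcal V)=\operatorname{conv}R'_F(\mathcal Z).$$

*Step 2: a triple of the second model lies on its curve in the first.* Let $T$ be a triple of the second model. For the rest of the proof, targets and families refer to the first model. Let $S$ be the union of the families of the targets of $T$, and let $F=\bigcup_{j\in S}T_j$. Then $T\subseteq F$ and $|F|\le9(\Delta+1)$.

Fix $v$. For $j\in S$, apply the functional $\ell_{v_j}$ from Lemma B.1 to the coordinates $T_j$, and let $\ell$ be the sum of these functionals. For every $\hat v$, the vector $R_{T_j}(\hat v)$ is a positive multiple of $g_j(\hat v_j)$. Hence $\ell(R_F(\hat v))\ge0$, with equality exactly when $\hat v_S=v_S$.

So $\ell$ has minimum zero on $C_F$, and every minimiser has $T$-coordinates $R_T(v)$. By Step 1, some minimiser has the form $R'_F(z)$. Therefore
$$\rho(v):=R_T(v)\Big/\sum_{e\in T}R_e(v)\ \in\ \Gamma'_T\qquad\text{for every }v.$$
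By Lemma B.1(a), $\Gamma'_T$ contains no line segment. Thus $\rho$ is constant on any connected set that it maps into a line.

*Step 3: the three targets coincide.* Among the targets of $T$, let $i$ be last in a topological order. For a member $e\in T$ with another target, $R_e$ does not depend on $v_i$.

Suppose exactly one $e\in T$ targets $i$. Varying $v_i$ changes only the coordinate $R_e$, so $\rho$ stays on a line and is constant. Then $\tilde p_e/p_i(\cdot\mid u)$ is constant for each $u$, and equals one by normalisation. This gives $p^e=p^0$, a contradiction.

Suppose exactly two members $a,b$ target $i$, and let $e$ be the third. Then $R_T(v)$ is proportional to
$$\big(c_a\tilde p_a(v_i),\ c_b\tilde p_b(v_i),\ c_0\,p_i(v_i\mid v_{\mathrm{pa}(i)})R_e(v)\big).$$
With $v_i$ fixed, only the last entry can vary, so by Step 2 it is constant. Thus $p_i(v_i\mid v_{\mathrm{pa}(i)})R_e(v)$ is a function of $v_i$ alone. Integrating over $v_i$ shows that $R_e$ is constant. Again $p^e=p^0$, a contradiction.

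So all three members target $i$, and $T=T_i$. ∎

### B.5 Proof of Thm. 3.6

Label nodes by their groups. The identities (3.2) still hold. Let $A_m$ resolve $V$ at $v$ in all environments. Since $g_i$ is bounded and continuous, $y_i(A_m)\to g_i(v_i)$. For a bounded neighbourhood $U$ of $v$,
$$b_i(A_m)\,\Pi_{A_m}(U)=\int_U\kappa_i\,d\Pi^{T_i}_{A_m},$$
so $b_i(A_m)\to\kappa_i(v)>0$.

As before, $\Gamma_i$ and $\Gamma'_i$ have the same closed convex hull. By (3.1), $\ell_t\circ g_i$ has positive limits at $\pm\infty$, so it is bounded away from zero outside each neighbourhood of $t$. This has two consequences. First, $y_i(A_m)\to g_i(t)$ forces $V_i$ to concentrate at $t$ under $\Pi^{T_i}_{A_m}$. Second, $g_i(t)$ is an extreme point of the common hull, so it lies in the closure of $\Gamma'_i$. Both statements also hold with the models exchanged.

Let $r$ be the ratio of the first two coordinates. The maps $r\circ g_i$ and $r\circ g'_i$ are continuous and strictly monotone, so their ranges are open intervals. Each range lies in the closure of the other, so they coincide. If $g'_i(s_m)\to g_i(t)$, applying $r$ shows that $s_m$ converges. Hence $\Gamma_i=\Gamma'_i$, and $\phi_i=(r\circ g'_i)^{-1}\circ r\circ g_i$ is a homeomorphism with $g_i=g'_i\circ\phi_i$.

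Put $z=\phi(v)$. We show by induction along $G'$ that $Z_i$ concentrates at $z_i$ under the observational posterior $\Pi'_{A_m}$. Let $D$ be a bounded neighbourhood of $z_{\mathrm{pa}'(i)}$. Its posterior mass tends to one by the induction hypothesis. For a neighbourhood $U$ of $z_i$,
$$
\Pi'_{A_m}\big(Z_i\notin U,\ Z_{\mathrm{pa}'(i)}\in D\big)\le\frac{\sup_{\mathbb R\times D}\kappa'_i}{b_i(A_m)}\;\Pi'^{\,T_i}_{A_m}(Z_i\notin U)\longrightarrow0.
$$
This completes the induction.

Now $1/b_i(A_m)=\int(1/\kappa'_i)\,d\Pi'_{A_m}$. The integrand is positive and continuous, so the lower limit of the integral is at least $1/\kappa'_i(z)$. Thus $\kappa_i(v)\le\kappa'_i(z)$. Exchanging the models gives equality, and $G=G'$ follows as in B.3. ∎

## C Proof of Thm. 3.7

### C.1 Parts 1 and 2: The Resolution Thresholds

Let $h:\mathbb R\to[0,1]$ be continuous, $1$-periodic, non-constant, and locally constant on a dense open periodic set $O$. The Cantor function composed with a periodic tent map is an example.

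Take $2\Delta$ uniform roots $(u,u')\in[0,1]^\Delta\times[0,1]^\Delta$ and one child $t$. For a function $H$ with values in $[0,1]$, chosen below, the mechanisms of the child in the two models are
$$1+(t-\tfrac12)H(u)\qquad\text{and}\qquad1+(t-\tfrac12)H(u').$$
On every node, use the interventions with densities proportional to $\exp(ks)$, $k=1,2,3$. These satisfy (A1).

Let $D$ be the interior, relative to the cube, of $\{H(u)=H(u')\}$. In both models the channel always reports $(u,u')$, and reports $t$ exactly when $(u,u')\in D$. In each environment the roots have the same law in both models, and the conditional laws of $t$ agree on $D$. So the observed laws agree.

Every set of roots is resolved. The child together with a set $S$ of roots is resolved whenever $D$ has dense projection onto the coordinates $S$. Indeed, intersect $D$ with small open neighbourhoods of the desired values. The resulting sets are nonempty and open, so they have positive probability.

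For part 1, take $H(u)=\Delta^{-1}\sum_lh(u_l)$. Then (A2) holds at $t=1$. Prescribe at most $\Delta$ root coordinates, with values in $O$. The others can be filled with values in $O$ so that $u'$ is a permutation of $u$. Near this point, $H(u)$ and $H(u')$ are constant and equal, so the point lies in $D$. Both models are therefore $(\Delta+1)$-resolving.

For part 2, take $H(u)=h(\sum_lu_l)$, which depends on every coordinate. Let $S$ omit a root, by symmetry a coordinate of $u'$. For the dense set of $u$ with $\sum_lu_l\in O$, choose the omitted coordinate so that $\sum_lu'_l\equiv\sum_lu_l\pmod1$. The resulting point lies in $D$. Both models are therefore $2\Delta$-resolving. ∎

### C.2 Part 3: Two Interventions Do Not Suffice

**Lemma C.1.** Suppose the vectors $\mathbf p(v)=(p^e(v))_e$ and $\mathbf q(z)=(q^e(z))_e$ of two latent models generate the same convex cone $C$. Then there are channels without selection that resolve all variables jointly and produce the same observed laws.

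*Proof.* The cone $C$ is closed, since it is generated by a compact set of positive vectors. The vectors $\int k\,\mathbf q\,dz$, for bounded measurable $k\ge0$, form a convex subset of $C$. This subset is dense, by continuity and full support. A convex set in finite dimensions contains the relative interior of its closure, so the subset contains $\operatorname{ri}C$. The same holds for $\mathbf p$.

The vector $\mathbf 1=\int\mathbf p\,dv$ lies in $\operatorname{ri}C$. Indeed, a linear functional that is nonnegative on $C$ and vanishes at $\mathbf 1$ must vanish at every $\mathbf p(v)$.

Let $U$ range over a countable base of nonempty open subsets of $\mathcal V$, and $r$ over the positive integers. For $k=1_U+1/r$, we have $\int k\,\mathbf p\in C+\operatorname{ri}C\subseteq\operatorname{ri}C$. So some bounded $k'\ge0$ satisfies $\int k'\mathbf q=\int k\,\mathbf p$. Form further pairs with the models exchanged.

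Enumerate all pairs as $(k_x,k'_x)$, $x\ge1$. Multiply each pair by a positive constant so that both members are at most $2^{-x}$. Set $K(\{x\}\mid v)=k_x(v)$ and $K'(\{x\}\mid z)=k'_x(z)$, and give the remaining mass to an outcome $0$. The observed laws agree. The posterior at the outcome indexed by $(U,r)$ concentrates on $U$ as $r\to\infty$, and likewise in the second model. So both channels resolve every state. ∎

Let $\tilde p_a,\tilde p_b$ be the interventions on $V_2$. Their ratio $s=\tilde p_b/\tilde p_a$ is continuous and non-constant. Choose $\min s<s_-<s_+<\max s$ and a nondegenerate closed interval $J$ with $s(J)\subset(s_-,s_+)$. Choose two points in $\{s<s_-\}$ and two in $\{s>s_+\}$.

Let $m$ be positive and continuous, equal to $2$ on $J$, and taking the values $1$ and $3$ at the two points of each pair. The convex hull of the four resulting points $(s(t),m(t))$ contains $[s_-,s_+]\times[1,3]$. So $(s(t),m(t))$ lies in its interior for every $t\in J$.

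The first model has independent variables, with $p_1$ uniform and $p_2\propto m\tilde p_a$. By the preceding paragraph, the vectors $(p_2,\tilde p_a,\tilde p_b)(t)$ for $t\in J$ form a compact subset of the interior of the cone generated by those with $t\notin J$.

The second model uses $q_2(t\mid u)=p_2(t)+\delta u\eta(t)$. Here $\eta\ne0$ is continuous, is supported in $J$, and has integral zero. For small $\delta>0$ this is a positive mechanism, and $(q_2(t\mid u),\tilde p_a(t),\tilde p_b(t))$ stays in that cone.

In both models, the full density vector at $(u,t)$ is obtained from this three-vector by the same linear map, which depends only on $u$. Hence both full cones are generated by the states with $t\notin J$, where the models agree. Lemma C.1 applies. ∎

### C.3 Part 4: Unrestricted Channels

Given $G$, take on $[0,1]$
$$
p_i(t\mid u)\propto\exp\Big(-Nt\big(1+\textstyle\sum_{j\in\mathrm{pa}(i)}u_j\big)\Big),\qquad \tilde p_{i,a}(t)\propto\exp\big(-N(t-a/4)^2\big),\quad a=1,2,3.
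$$
Condition (A1) holds by (3.1). Condition (A2) holds because $p_i(0\mid u)$ is strictly increasing in each parent.

As $N\to\infty$, the observational law concentrates at the origin. Environment $(i,a)$ concentrates at the point with $i$th coordinate $a/4$ and all others zero. Partition the cube into Borel sets $D_e$, each a neighbourhood of the point for environment $e$. The stochastic matrix $M_{ee'}=\int_{D_{e'}}p^e$ tends to the identity.

Define $\nu_e=\sum_{e'}(M^{-1})_{ee'}P^{e'}_X$. Each $\nu_e$ has total mass one. For large $N$ it is nonnegative, because the observed likelihood ratios are bounded. The channel $K(\cdot\mid v)=\nu_e$ for $v\in D_e$ produces $\sum_{e'}M_{ee'}\nu_{e'}=P^e_X$ in environment $e$. ∎

## D Proofs for §4 and §5

### D.1 Proof of Thm. 4.1

Identify the state spaces through $\phi$, and let $\mu'$ be the reference measure of $Z_i$. By (3.4),
$$q_i(t\mid u)=w(t)\,p_i(t\mid u),\qquad w=\frac{c_0\sigma'_i}{c'_0\sigma_i}.$$
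So the risk ratios agree.

The finite measure $\nu=w\mu'$ satisfies $\int p_i(t\mid u)\,\nu(dt)=1=\int p_i(t\mid u)\,dt$ for all $u$. Completeness gives $\nu(dt)=dt$. Hence $q_i(t\mid u)\,\mu'(dt)=p_i(t\mid u)\,dt$. Also $g_i=g'_i$ gives $\tilde q_e\propto w\tilde p_e$, so $\tilde q_e(t)\,\mu'(dt)=\tilde p_e(t)\,dt$.

For the exponential family example, a signed measure that annihilates all $p_i(\cdot\mid u)$ has, after multiplication by $h$, an entire Laplace transform vanishing on an infinite bounded set. The measure is therefore zero, which proves completeness. ∎

### D.2 Proof of Thm. 5.1

Put $\xi=\varepsilon+2\Lambda^2\delta/\lambda$. By (R1), $0<\kappa_i\le\Lambda/|T_i|$, so $\beta,\beta'\le\Lambda$. We may thus assume $\xi\le1$, which implies $\delta<\lambda$.

*Step 1: comparing the statistics.* Let $A\in\mathcal A$ have observational probability at least $\lambda$ in one model. It is then an event in both. For $T\in\{T_i,T_j\}$, that model has $s_T(A)\ge|T|\lambda/\Lambda$. In both models $b_T\le\Lambda/|T|$. Hence
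$$
|y_T(A)-y'_T(A)|\le\frac{2|T|\delta}{s_T(A)},\qquad|b_T(A)-b'_T(A)|\le\frac{(1+\Lambda)\delta}{s_T(A)},
$$
and both bounds are at most $2\Lambda^2\delta/\lambda$.

Fix $(w,\bar w)\in\Gamma_i\times\Gamma_j$ and apply (R3) at a maximiser defining $B_{ij}(w,\bar w)$. We obtain an event $A$ for which $y'_i(A),y'_j(A),b'_i(A)$ are within $\xi$ of $w,\bar w,B_{ij}(w,\bar w)$. The same argument with the models exchanged shows that every point of $\Gamma'_i$ is within $\xi$ of $\operatorname{conv}\Gamma_i$, and likewise for $j$.

*Step 2: this event localises the second model.* By Jensen's inequality, $\ell_w(y)\ge\alpha|y-w|^2$ on $\operatorname{conv}\Gamma_i$. Therefore
$$\ell_w(x)\ge\alpha(|x-w|-\xi)_+^2-\xi\qquad\text{for }x\in\Gamma'_i.$$
Integrate against $\Pi'^{\,T_i}_A$, and use $\ell_w(y'_i(A))\le\xi$ and the Cauchy–Schwarz inequality. This gives
$$\int|g'_i(z_i)-w|\,d\Pi'^{\,T_i}_A\le\eta:=\xi+\sqrt{2\xi/\alpha}.$$
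The same bound holds for $|g'_j(z_j)-\bar w|$ under $\Pi'^{\,T_j}_A$. By (R1), $\Pi'^{\,T_i}_A\le\Lambda^2\Pi'^{\,T_j}_A$, so it holds under $\Pi'^{\,T_i}_A$ with $\Lambda^2\eta$ in place of $\eta$. By symmetry, the Hausdorff distances between $\Gamma_i$ and $\Gamma'_i$, and between $\Gamma_j$ and $\Gamma'_j$, are at most $\eta$.

*Step 3: comparing the maxima.* Let $w'\in\Gamma'_i$ and $\bar w'\in\Gamma'_j$ be within $\eta$ of $w$ and $\bar w$. Since $\kappa'_i(z)\le B'_{ij}(g'_i(z_i),g'_j(z_j))$, (3.2) and (R2) give
$$B_{ij}(w,\bar w)-\xi\le b'_i(A)\le B'_{ij}(w',\bar w')+L(\Lambda^2+3)\eta.$$
The same inequality holds with the models exchanged. Applying both to the two values in the definition of the edge strength gives
$$|\beta-\beta'|\le2\xi+2L(\Lambda^2+3)\eta.$$
As $\xi\le1$, the right side is at most $C\sqrt{\varepsilon+\delta/\lambda}$. ∎
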